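# The Confidence Parameter Must Grow with the Dimension: Sharp Regret Exponents for MS-UCB and GP-UCB

Claude

*Autonomous unpublished manuscript*

## Abstract

The MS-UCB algorithm of Tran-The et al. (2020) maximises an upper confidence bound over random $d$-dimensional subspaces of a $D$-dimensional cube. Its confidence parameter grows like $d\log t$ instead of $D\log t$, and it is claimed to have regret $\mathcal O^*(\sqrt{dT\gamma_T})$ once enough subspaces are used. We determine what such a reduction costs. For $\beta_t=2c\log t+O(1)$ with $c<D/2$, we construct stationary priors with polylogarithmic information gain on which the regret is $T^{1-c/D}$, up to logarithms, with probability tending to one. This holds even when the acquisition function is maximised exactly. For $c<D/4$, one fixed stationary prior almost surely gives regret $T^{1-2c/D}$, up to logarithms, along a sequence of horizons. We match both exponents with upper bounds. The thresholds for square-root regret are therefore $\beta_t=D\log t$ uniformly over kernels and $\beta_t=\frac12D\log t$ kernel by kernel. In particular, the claimed bound for MS-UCB is false when $D>8(d+1)$, however many subspaces are used and even if its constants may depend on the kernel.

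## 1 Introduction

Bayesian optimization pays for high dimension in two ways. The acquisition function becomes expensive to maximise, and the confidence parameter prescribed by theory becomes large. For GP-UCB, Srinivas et al. (2012) take $\beta_t=4(D+1)\log t+O(1)$.

Tran-The et al. (2020) address both costs. Their algorithm, MS-UCB, searches about $t^{\alpha+1}$ random subspaces of dimension $d$ and takes $\beta_t=4(d+1)\log t+O(1)$. For fixed dimensions, their Theorem 1 states
$$R_T=\mathcal O^*\big(\sqrt{T\gamma_T}+T^{1-(\alpha+1)/(D-d)}\big).\tag{1}$$
Small parameters are also common in practice. For example, Kandasamy et al. (2015) use $0.2\log(2t)$ per dimension.

Existing lower bounds do not decide whether these choices are safe. Takeno et al. (2024) show that a *constant* parameter can give linear expected regret on a finite domain. Zheng (2026) shows that a confidence band valid for every design needs a parameter of order $\log\log t$ for the squared exponential kernel and $\log t$ for Matérn kernels. That result concerns coverage, and a band can fail without causing regret. Wang and Zhang (2023) and Xu (2026) give regret lower bounds for fixed RKHS functions and large parameters. *It remains to determine how the coefficient of $\log t$ must depend on $D$ under a correctly specified stationary prior.*

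Stationarity is the main difficulty. All regions have the same prior law, so none can be designated in advance as the one the algorithm overlooks. Our construction has many identically distributed wells. The algorithm enters a few of them, and their acquisition values then exceed those of the unexplored wells. The true maximum lies in an unexplored well.

Our contributions are:

- **Worst-case kernels.** With $r$ bounded derivatives, under-exploration costs $T^{1-rc/D}$ up to logarithms, whenever this exceeds $\sqrt T$. The upper and lower bounds match, and together give the correct trade-off for MS-UCB.
- **Fixed kernels.** For $r=1$, the sharp almost-sure exponent is $1-2c/D$. This disproves (1).
- **Smaller valid parameters.** The leading coefficient of Srinivas et al. can be reduced from $4(D+1)$ to $D$, and no further, in a guarantee that is uniform over kernels.

## 2 Preliminaries

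We maximise $f$ over $\mathcal X=[-1,1]^D$ from observations $u_t=f(x_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\sigma^2)$ and fixed $\sigma>0$. With $x^*$ a maximiser, the regret is $R_T=\sum_{t\le T}(f(x^*)-f(x_t))$. Distances between inputs are in the sup norm, and $|\cdot|$ is the Euclidean norm. The dimension is fixed, and $\mathcal O^*$ hides powers of logarithms.

**Assumption 1 (order $r\ge1$).** We have $f\sim\mathcal{GP}(0,k)$, where $k$ is stationary on $\mathbb R^D$ and $k(x,x)\le1$. The paths are $C^r$, and every partial derivative $\partial f$ of order $1,\dots,r$ satisfies $\mathbb P[\sup_{\mathcal X}|\partial f|>z]\le ae^{-(z/b)^2}$ for all $z>0$.

The case $r=1$ is the assumption of Tran-The et al., with the usual normalisation of the variance.

### Bayesian Optimization on Candidate Sets

Let $\mathcal F_t$ contain the first $t$ observations and the algorithm's own randomness. Let $\mu_t,\sigma_t$ be the posterior mean and standard deviation. We study the rule
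$$x_t\in\operatorname*{argmax}_{x\in\mathcal X_t}a_t(x),\qquad a_t=\mu_{t-1}+\sqrt{\beta_t}\,\sigma_{t-1},\qquad \beta_t=2c\log t+O(1),\tag{2}$$
where $c>0$ and the compact sets $\mathcal X_t\subseteq\mathcal X$ are independent of $f$ and the noise.

**Definition 1.** The sets $\mathcal X_t$ are *$\rho$-dense* if, almost surely, for all large $t$ every point of $\mathcal X$ is within $t^{-\rho}\log^2t$ of $\mathcal X_t$.

GP-UCB has $\mathcal X_t=\mathcal X$ and $\rho=\infty$. MS-UCB has $\mathcal X_t=Z_t\times[-1,1]^d$, where the nested sets $Z_t$ consist of $\Theta(t^{\alpha+1})$ independent uniform points. A grid and the Borel–Cantelli lemma show that it has $\rho=(\alpha+1)/(D-d)$. Its published schedule has $c=2(d+1)$. Finitely many initial queries do not affect our results.

The information gain $\gamma_t$ is the maximum of $\frac12\log\det(I+\sigma^{-2}K)$ over Gram matrices $K$ of $t$ points. It is monotone and subadditive in the kernel. For a kernel of rank $p$ and variance $v\le1$,
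$$\gamma_t\le\min\{\tfrac p2\log(1+t/\sigma^2),\ tv/(2\sigma^2)\}.\tag{3}$$
Every policy satisfies $\sum_{t\le T}\sigma_{t-1}^2(x_t)=O(\gamma_T)$ (Srinivas et al. 2012).

## 3 Proposed Construction

### Kernel Description

Fix a large horizon $T$ and a large constant $C_0=C_0(c,D,r,\sigma)\ge5$. Put
$$\lambda=\log T,\quad J=\lceil C_0\log\lambda\rceil,\quad L=9^J,\quad M=\lceil T^{c/D}L^2\rceil,\quad \Lambda=\sqrt{2\log(M^D/L)}.$$
Thus $L$ is polylogarithmic in $T$ and $\Lambda^2\sim2c\lambda$. We work on the torus $\mathbb T^D=\mathbb R^D/\mathbb Z^D$ and write $y$ for the last coordinate of $v\in\mathbb T^D$. The first ingredient is a random Fourier feature kernel (Rahimi and Recht 2007).

**Lemma 1.** *For large $T$, there is an average $\kappa$ of $\lceil\lambda^8\rceil$ functions $\cos(2\pi\langle p,v\rangle)$, with $p\in\{-M,\dots,M\}^D$, such that $|\kappa(v)|\le\lambda^{-3}$ whenever $\|v\|\ge\lambda^3/M$.*

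*Proof.* Draw the frequencies uniformly and independently. Then $\mathbb E\kappa$ is a product of normalised Dirichlet kernels, so $|\mathbb E\kappa(v)|\le1/(4M\|v\|)$. By Hoeffding's inequality, $|\kappa(v)-\mathbb E\kappa(v)|>\lambda^{-3}/4$ has probability at most $2e^{-\lambda^2/32}$. Take a union bound over a net of mesh $1/(M\lambda^4)$, which has $e^{O(\lambda)}$ points. Both functions are $2\pi DM$-Lipschitz, so the claim follows. ∎

Let $w_0$ be the autocorrelation of the bump $\exp(-1/(1-64y^2))\mathbf 1_{|y|<1/8}$, normalised so that $w_0(0)=1$. It takes values in $[0,1]$ and is supported in $[-\frac14,\frac14]$. Its Fourier transform is nonnegative and decays as $e^{-\Omega(\sqrt{|p|})}$. Set $w(y)=\sum_{j\in\mathbb Z}w_0(L(y+j))$.

For an amplitude $s$ chosen below, put $\Delta=s/\Lambda$ and $\eta=10^{-6}$. Define $F=g+\xi+h$ from three independent stationary Gaussian fields:

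- The **walls** are $g(y)=\lambda^5s(\zeta_1\cos2\pi Ly+\zeta_2\sin2\pi Ly)$, with $\zeta\sim\mathcal N(0,I_2)$.
- The **decoy** is $\xi(y)=\eta\Delta\langle\theta,\psi(y)\rangle$, with $\theta\sim\mathcal N(0,I_{2J})$ and $\psi(y)=(\cos2\pi3^jy,\ \sin2\pi3^jy)_{j=1}^J$.
- The **rough field** $h$ is centred, with covariance $s^2\kappa(v-v')w(y-y')$.

The maxima of $g$ are $L$ equally spaced points $y_i$. *Well $i$* is the slab $|y-y_i|\le1/(4L)$, and we write $\psi_i=\psi(y_i)$. Outside the wells $g\le0$. Given $\zeta$, the restrictions of $h$ to different wells are independent.

The walls stop exploration from spreading between wells. The decoy stops the algorithm from exploring all wells in parallel: visiting many wells reveals part of $\theta$, after which only a few wells look attractive. The decoy is too weak to determine which well is best.

### The Hard Priors

We take
$$f(x)=G(x)+F(x/\ell),\qquad s=(\ell/M)^r/\lambda,\qquad n=\lceil\lambda^{-4}s^{-2}\rceil,$$
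in one of two regimes.

- **Regime A.** Here $G=0$ and $\ell=1$. We assume $rc/D<1/2$ and $\rho>c/D$. Then $n=T^{2rc/D+o(1)}$.
- **Regime B.** Here $r=1$ and $1/\ell=\lceil M\lambda^3\rceil$. The field $G$ is an independent centred stationary Gaussian trigonometric polynomial of period one and variance at most $1/2$, whose law does not depend on $T$. We assume $c<D/4$ and set $\rho=1/2$. Then $n=T^{4c/D+o(1)}$.

In both regimes $nL=o(T)$. We regard the wells and the three fields as objects on $\mathcal X$ through $x\mapsto x/\ell \bmod 1$.

**Lemma 2.** *For large $T$, the field $F(\cdot/\ell)$ has variance at most $T^{-c/D}$, and $\mathbb E\sup|F|^2\to0$. The sup norm of each derivative of order $1,\dots,r$ has sub-Gaussian norm $O(\lambda^{-1/2})$. Its information gain is $O(\lambda^8L\log^3(2t))$ for every $t\ge1$.*

## 4 Convergence Analysis

Both the upper and the lower bounds need confidence sets that hold at all times without paying a power of $T$.

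**Lemma 3 (Confidence at All Times).** *Let $f$ be any Gaussian process with variance at most one. Let $\Theta\in\mathbb R^q$ be nondegenerate and jointly Gaussian with $f$, the pair being independent of the noise. Write $\mathcal N(\bar\Theta_t,V_t)$ for its posterior and $\chi_t=|V_t^{-1/2}(\Theta-\bar\Theta_t)|$. For every policy, $T\ge2$ and $z\ge1$,*
$$\mathbb P\Big[\max_{t\le T}\chi_t^2>z\Big]\le C_{q,\sigma}\,z^{q/2}e^{-z/2}\log T.$$

The lower bound tolerates inexact maximisation, which later lets us combine infinitely many scales in one kernel.

**Definition 2.** A policy is *admissible* at horizon $T$ if the following hold for $n/2\le t\le T$:

1. $|\beta_t-2c\log t|\le\log\lambda$.
2. $\mathcal X_t$ is deterministic and comes within $t^{-\rho}\log^2t$ of every point of $\mathcal X$.
3. $a_t(x_t)\ge\max_{\mathcal X_t}a_t-\Delta$ whenever all earlier observations have absolute value at most $T$.

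Fix a hard prior and an admissible policy. Let $\Theta$ collect $\zeta$ and the finitely many standard Gaussian coefficients of $G$. Put $\mathcal G_t=\mathcal F_t\vee\sigma(\Theta)$ and $B=\max G+\max g$. Let $\mathcal N(\hat\theta_t,\Sigma_t)$ be the law of $\theta$ given $\mathcal G_t$.

Round $t$ is *fresh* if $x_t$ lies in a well with fewer than $n$ earlier queries, and fewer than $n$ earlier queries lie outside all wells. This event belongs to $\mathcal G_{t-1}$. A well is *opened* at its $n$th fresh round.

The next four statements hold with probability $1-o(1)$, uniformly over admissible policies. Their $O(\cdot)$ constants do not depend on $C_0$ or $G$, although the required size of $T$ may.

**Lemma 4 (Bounding the Acquisition Value).** *For all $n/2\le t\le T$,*
$$a_t(x_t)\ge B+s\sqrt{\beta_t}+\eta\Delta\max_i\langle\hat\theta_{t-1},\psi_i\rangle-O(\Delta\log\lambda).$$
*Moreover, fewer than $n$ of the $T$ queries lie outside the wells.*

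**Lemma 5 (Bounding Fresh Rounds).** *At every fresh round $t$, we have $|\mathbb E[h\mid\mathcal G_{t-1}]|\le2\Delta$ throughout the queried well $i$. All but $3\lambda^9n$ fresh rounds also satisfy*
$$\psi_i^\top\Sigma_{t-1}\psi_i\le1,\qquad \langle\theta,\psi_i\rangle\ge\max_j\langle\hat\theta_{t-1},\psi_j\rangle-\eta J.\tag{4}$$

**Lemma 6 (Bounding Opened Wells).** *At most $N=Le^{-J/20000}$ wells are opened.*

**Proposition 1 (Bounding the Regret).** *$R_T\ge T\Delta/2$.*

The proofs are in the Supplementary Material. Regime A leads to our first theorem.

**Theorem 1 (Worst-case kernel).** *Consider rule (2) with $\rho$-dense sets, and put $\nu=\min\{1,\rho,rc/D\}$.*

- *(a) Fix $a,b$ and $\delta\in(0,1)$. Under Assumption 1 of order $r$, with probability at least $1-\delta$,*
$$R_T=\mathcal O^*\big(\sqrt{T\gamma_T}+T^{1-\nu}\big),$$
*with constants that are uniform over the kernels.*
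- *(b) Suppose the candidate sets are those of GP-UCB or MS-UCB, and $\nu<1/2$. There is a constant $C$ such that, for every large $T$, some kernel satisfying Assumption 1 of order $r$ with $(a,b)=(2,1)$ has $\gamma_T\le\log^CT$ and*
$$\mathbb P\big[R_T\ge T^{1-\nu}/\log^CT\big]=1-o(1).$$

A fixed sample path falls off at least quadratically from its maximum. This leaves less room to hide better points and changes the exponent.

**Theorem 2 (Fixed kernel).** *Let $r=1$ and $\nu'=\min\{1,\rho,2c/D\}$.*

- *(a) For every kernel satisfying Assumption 1, rule (2) with $\rho$-dense sets almost surely has*
$$R_T=\mathcal O^*\big(\sqrt{T\gamma_T}+T^{1-\nu'}\big).$$
- *(b) Let $c<D/4$. There are a kernel, a constant $C$ and horizons $T_j\to\infty$, depending only on $c,D,\sigma$, with the following properties. Assumption 1 holds with $(a,b)=(2,1)$, and $\gamma_T=\mathcal O^*(1)$. Every rule (2) with $\rho\ge1/2$ almost surely satisfies*
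$$R_{T_j}\ge T_j^{1-2c/D}/\log^CT_j\quad\text{for all large }j.$$

## 5 Discussion

**On Dimension $d$.** Take the published value $c=2(d+1)$, with $D>8(d+1)$ and $\alpha+1\ge(D-d)/2$. On the kernel of Theorem 2, bound (1) predicts $\mathcal O^*(\sqrt T)$, while the true exponent is $1-4(d+1)/D>1/2$. For $d=5$ and $D=100$, this exponent is $0.76$, and the worst-case exponent is $0.88$.

The gap in the original proof is in Lemma 3 of Tran-The et al. It takes a union bound over a grid in the sampled subspace closest to $x^*$. That subspace depends on $f$, so the posterior Gaussian tail bound does not apply to its points.

**On the Number of Subspaces.** For $r=1$, Theorem 1 recovers the exponent in (1) when $\alpha+1\le2(d+1)(D-d)/D$. If $D>4(d+1)$, further subspaces do not improve the worst-case exponent. To attain $\mathcal O^*(\sqrt{T\gamma_T}+T^{1-\rho})$ uniformly, for $\rho\le1/2$, it is necessary and sufficient that $c\ge D\rho$.

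**On the Confidence Parameter.** For GP-UCB, a uniform bound $\mathcal O^*(\sqrt{T\gamma_T}+\sqrt T)$ holds exactly when $2c\ge D/r$. Linear dependence on $D$ is thus needed at every finite smoothness. At $r=1$, the heuristic $\beta_t=0.2D\log(2t)$ has worst-case exponent $0.9$ and fixed-kernel exponent $0.8$ in every dimension.

**On the Scope.** The results are asymptotic, and the logarithmic powers are large. The hard kernels are purpose-built, so we claim no lower bound for squared exponential or Matérn priors. Theorem 2(b) holds along a subsequence, and we do not determine the fixed-kernel exponent for $\rho<1/2$.

## 6 Conclusion

We have found the regret exponents caused by a small logarithmic confidence parameter under stationary Gaussian priors, both for the worst kernel at each horizon and for a fixed kernel. More computation cannot compensate for this loss, since it persists under exact maximisation. In the worst case, the trade-off proposed for MS-UCB extends to square-root regret only if its confidence parameter grows linearly with the ambient dimension.

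## References

- Abbasi-Yadkori, Y.; Pál, D.; Szepesvári, C. 2011. Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Drusvyatskiy, D.; Lewis, A. S. 2011. Generic nondegeneracy in convex optimization. *Proc. AMS*.
- Iwazaki, S. 2025. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. arXiv:2506.01393.
- Kandasamy, K.; Schneider, J.; Póczos, B. 2015. High dimensional Bayesian optimisation and bandits via additive models. *ICML*.
- Pinelis, I. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- Rahimi, A.; Recht, B. 2007. Random features for large-scale kernel machines. *NeurIPS*.
- Scarlett, J. 2018. Tight regret bounds for Bayesian optimization in one dimension. arXiv:1805.11792.
- Srinivas, N.; Krause, A.; Kakade, S.; Seeger, M. 2012. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Trans. Inf. Theory*.
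- Takeno, S.; Inatsu, Y.; Karasuyama, M. 2024. Regret analysis for randomized Gaussian process upper confidence bound. arXiv:2409.00979.
- Tran-The, H.; Gupta, S.; Rana, S.; Venkatesh, S. 2020. Trading convergence rate with computational budget in high dimensional Bayesian optimization. *AAAI*. arXiv:1911.11950.
- Wang, W.; Zhang, X. 2023. On the suboptimality of GP-UCB under polynomial effective optimism. arXiv:2312.01386.
- Waudby-Smith, I.; Ramdas, A. 2020. Confidence sequences for sampling without replacement. *NeurIPS*.
- Xu, Y. 2026. Bellman-sufficient information complexity. arXiv:2606.11171.
- Zheng, Y. 2026. Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358.

# Supplementary Material

We write *whp* for probability $1-o(1)$ and *overwhelmingly* for probability $1-T^{-\omega(1)}$. Overwhelming bounds survive union bounds over rounds and wells. Throughout, we use the fact that Gaussian posteriors under adaptive queries are given by the fixed-design formulas.

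## Proof for Lemma 2

Since $L\le M$, a derivative of $h$ of order $p\le r+1$ on the torus has standard deviation $O(sM^p)$. For $0\le p\le r$, Dudley's bound shows that its sup norm has mean $O(sM^p\sqrt\lambda)$. The Borell–TIS inequality gives Gaussian concentration at scale $O(sM^p)$. In particular, overwhelmingly,
$$|h|\le\lambda s,\qquad h\text{ is }\lambda sM\text{-Lipschitz on }\mathbb T^D.\tag{5}$$
After rescaling, the sub-Gaussian norm for $1\le p\le r$ is $O(s(M/\ell)^p\sqrt\lambda)=O(\lambda^{-1/2})$. The fields $g$ and $\xi$ contribute only $\mathcal O^*(M^{-r})$. Both the variance and $\mathbb E\sup|F|^2$ are $\mathcal O^*(s^2)\le T^{-c/D}$.

The Fourier coefficients of $w$ are $\hat w_0(p/L)/L$. Keep those with $|p|\le C'L\log^2(2t)$, for a large constant $C'$. This splits the kernel of $F$ into a part of rank $O(\lambda^8L\log^2(2t))$ and a part of variance at most $1/t$. Apply (3) to each. ∎

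## Proof for Lemma 3

We combine the prior–posterior ratio martingale (Waudby-Smith and Ramdas 2020) with a decomposition into epochs.

In feature space, the posterior covariance is $(I+\sigma^{-2}\sum_{p\le t}\varphi_p\otimes\varphi_p)^{-1}$ with $\|\varphi_p\|\le1$. Hence $V_t$ is decreasing and $V_t\succeq V_0/(1+t/\sigma^2)$. So $\lfloor\log\det V_t\rfloor$, for $t\le T$, ranges over a deterministic set of $O(\log T)$ integers.

Fix one of them, and let $t_*$ be the first time it occurs. Let $\pi_t$ be the posterior density of $\Theta$. By Bayes' rule, $\pi_{t_*}(\Theta)/\pi_t(\Theta)$ is a likelihood ratio for the observations after $t_*$. It is therefore a mean-one martingale given $\mathcal F_{t_*}$ and $\Theta$. While the integer is unchanged, this ratio is at least $\exp((\chi_t^2-\chi_{t_*}^2-1)/2)$.

By Ville's inequality, the conditional probability that $\chi_t^2>z$ in this epoch is at most $\min\{1,e^{(\chi_{t_*}^2+1-z)/2}\}$. Given $\mathcal F_{t_*}$, the variable $\chi_{t_*}$ is distributed as $|Z|$ with $Z\sim\mathcal N(0,I_q)$. The expectation is thus at most
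$$\mathbb P[|Z|^2>z]+e^{(1-z)/2}(2\pi)^{-q/2}\operatorname{vol}\{x:|x|^2\le z\}=O(z^{q/2}e^{-z/2}).$$
Sum over the epochs. ∎

## Proof for Lemma 4

We first record four facts that are also used later.

**Conditional expectations.** Suppose $X\le z$ overwhelmingly, with $|z|$ and $\mathbb EX^2$ polynomially bounded in $T$. Cauchy–Schwarz gives $\mathbb E(X-z)_+=T^{-\omega(1)}$. By Markov's inequality, overwhelmingly,
$$\mathbb E[X\mid\mathcal G_t]\le z+\Delta\quad\text{for all }t\le T.\tag{6}$$

**Geometry.** On well $i$ we have $|\psi(y)-\psi_i|\le2\cdot3^{-J}\le1/\lambda$. Overwhelmingly $|\theta|\le\lambda$, and then
$$|\xi|\le\lambda s\ \text{everywhere},\qquad |\xi-\xi(y_i)|\le\Delta\ \text{on well }i.\tag{7}$$
Whp we also have $|\theta|^2\le3J$, $\lambda^4s\le\max g\le\lambda^6s$, $\sup\|\nabla^2G\|\le\lambda$ and $\max_{t\le T}|u_t|\le T$.

Let $Q\subseteq\mathcal X$ be a cube of side $\ell$ centred at a maximiser of $G$ in $[-\frac12,\frac12]^D$. It covers one full period of $F(\cdot/\ell)$. The *core* of well $i$ consists of the points of $Q$ with $|y-y_i|\le\lambda^{-4}/L$. Cores depend only on $\Theta$. On a core, $g$ is within $O(s/\lambda^2)$ of its maximum. In regime B, $G$ is within $O(\lambda\ell^2)=O(s/\lambda)$ of its maximum. So whp
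$$G+g\ge B-\Delta\quad\text{on every core.}\tag{8}$$

**Large values of $h$.** Let $W\subset\mathbb T^D$ be $\lambda^3/M$-separated and independent of $h$, with $\log|W|\asymp\lambda$. Then overwhelmingly
$$\max_Wh\ge s\sqrt{2\log|W|}-O(\Delta\log\lambda).\tag{9}$$
Indeed, by Lemma 1 and Slepian's inequality, $\max_Wh/s$ stochastically dominates $\sqrt{1-\lambda^{-3}}\max_{v\in W}Z_v+\lambda^{-3/2}Z'$ for independent standard Gaussians. The events $Z'<-\lambda$ and $\max_vZ_v<\sqrt{2\log|W|-6\log\lambda}$ both have probability $e^{-\Omega(\lambda^2)}$.

**Revealing $\Theta$.** Let $\tilde\mu_t,\tilde\sigma_t$ be the mean and standard deviation of $f$ given $\mathcal G_t$. Note that $\tilde\sigma_t^2\le s^2+\eta^2\Delta^2J\le4s^2$. Given $\mathcal F_t$, the variable $\tilde\mu_t(x)$ is affine in $\Theta$, with mean $\mu_t(x)$ and variance $\omega_t^2(x):=\sigma_t^2(x)-\tilde\sigma_t^2(x)$. Hence $|\tilde\mu_t-\mu_t|\le\chi_t\omega_t$.

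By Lemma 3, whp $\chi_t^2\le4\log\lambda$ for all $t\le T$. For $n/2\le t\le T$ we have $4\log\lambda\le\beta_t\le\Lambda^2$. With $\beta_t'=\beta_t-4\log\lambda$, Cauchy–Schwarz and the triangle inequality give
$$\tilde\mu_{t-1}+\sqrt{\beta_t'}\,\tilde\sigma_{t-1}\ \le\ a_t\ \le\ \tilde\mu_{t-1}+\sqrt{\beta_t}\,\tilde\sigma_{t-1}+2\Lambda\omega_{t-1}.\tag{10}$$
The Gram matrices $K$ of $f$ and $\tilde K$ of $\xi+h$ at the queries differ by a positive semidefinite matrix of rank at most $q=\dim\Theta$ and norm at most $T$. Therefore
$$\sum_{t\le T}\log\frac{\sigma^2+\sigma_{t-1}^2(x_t)}{\sigma^2+\tilde\sigma_{t-1}^2(x_t)}=\log\frac{\det(K+\sigma^2I)}{\det(\tilde K+\sigma^2I)}\le q\log(1+T/\sigma^2).$$
Since $q$ is fixed and all variances are at most one, for large $T$
$$\sum_{t\le T}\omega_{t-1}^2(x_t)\le\lambda^2.\tag{11}$$

**The acquisition value.** Fix a well $i$ and $n/2\le t\le T$. Put $\tau=t^{-c/D}L^{-3/2}$, so that $\tau\ge3\lambda^3/M$. We claim that
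$$\ell^{-1}t^{-\rho}\log^2t\le\tau/3.$$
In regime A this follows from $\rho>c/D$. In regime B, $1/\ell=T^{c/D+o(1)}$, while $t^{\rho-c/D}\ge T^{(4c/D)(1/2-c/D)+o(1)}$. The second exponent is larger because $c<D/4$.

In torus units, the core contains a box with sides $1,\dots,1,\lambda^{-4}/L$. A grid of spacing $\tau$ in the concentric box with half these sides has $\Omega(\tau^{-D}\lambda^{-4}/L)\ge t^c$ points. Move each to a nearest point of $\mathcal X_t$ and keep $\lfloor t^c/\lambda^4\rfloor$ of them. The resulting set $W$ lies in the core, is $\lambda^3/M$-separated, and depends only on $\Theta$.

By (7) and (9), overwhelmingly $\max_W(\xi+h)-\xi(y_i)\ge s\sqrt{\beta_t}-O(\Delta\log\lambda)$. Together with (6) and (8), this gives, whp for all $i$ and $t$,
$$\mathbb E\big[\max_Wf\mid\mathcal G_{t-1}\big]\ge B+s\sqrt{\beta_t}+\eta\Delta\langle\hat\theta_{t-1},\psi_i\rangle-O(\Delta\log\lambda).$$
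A standard Gaussian satisfies $\mathbb E(Z-z)_+\le e^{-z^2/2}$ for $z\ge0$. So the same expectation is at most
$$\max_W\big(\tilde\mu_{t-1}+\sqrt{\beta_t'}\,\tilde\sigma_{t-1}\big)+2s|W|e^{-\beta_t'/2}\le a_t(x_t)+\Delta+2s\lambda^{-3/2},$$
by (10) and admissibility. This proves the first claim.

**The walls.** Since $\sum_i\psi_i=0$, the first claim gives $a_t(x_t)\ge B$ for $t\ge n/2$. Outside the wells $g\le0$, so (5)–(7) give $\tilde\mu_{t-1}\le B-\lambda^4s+3\lambda s$. By (10), a query there has $\omega_{t-1}^2(x_t)=\Omega(\lambda^7s^2)$. By (11), there are $O(n/\lambda)$ such queries. Adding the rounds before $n/2$ leaves fewer than $n$. ∎

## Proof for Lemma 5

**Little is known about $h$ in the queried well.** Let $k_h(x,x')=\langle\varphi(x),\varphi(x')\rangle$ be the kernel of $h$, with $\|\varphi(x)\|=s$. Let $\tilde u$ be the first $t$ observations minus the values of $G+g$, and let $\tilde K$ be the corresponding Gram matrix. Given $\mathcal G_t$, the noise vector has mean $\sigma^2(\tilde K+\sigma^2I)^{-1}\tilde u$. The posterior mean formula for $h$ therefore reads
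$$\mathbb E[h(x)\mid\mathcal G_t]=\sigma^{-2}\,\mathbb E\Big[\sum_{p\le t}k_h(x,x_p)\epsilon_p\ \Big|\ \mathcal G_t\Big].$$
Fix $i$. Let $S_t=\sum_{p\le t}\varphi(x_p)\epsilon_p$, restricted to the first $2n$ queries that lie in well $i$ or outside all wells. The kernel $k_h$ vanishes between different wells. So at a fresh round $t$ in well $i$, throughout that well,
$$|\mathbb E[h\mid\mathcal G_{t-1}]|\le\sigma^{-2}s\,\mathbb E[\|S_{t-1}\|\mid\mathcal G_{t-1}].$$

We bound $S_t$ by the method of Pinelis (1994). Convexity of $\cosh\sqrt{\cdot}$ gives
$$\cosh\|S+z\|+\cosh\|S-z\|\le2\cosh\|S\|\cosh\|z\|.$$
Each included query thus multiplies $\cosh(\lambda^2\|S_t\|)$, in conditional expectation, by at most $e^{\lambda^4s^2\sigma^2/2}$. Since $n\lambda^4s^2\le2$, we obtain $\mathbb E\cosh(\lambda^2\|S_t\|)\le e^{2\sigma^2}$. Hence $\|S_t\|\le\sigma^2/\Lambda$ overwhelmingly, and (6) proves the first claim.

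**The decoy is learned at the queried wells.** Restricted to fresh rounds, the Gram matrix of $h$ is block diagonal with blocks of size at most $n$. Its norm is at most $ns^2\le\sigma^2$. Discarding the other observations increases the posterior covariance, so
$$\Sigma_t\preceq\Big(I+\frac{\eta^2\Delta^2}{2\sigma^2}\sum_{\text{fresh }p\le t}\psi(x_p)\psi(x_p)^\top\Big)^{-1}.$$
The elliptical potential lemma (Abbasi-Yadkori et al. 2011, Lemma 11) states that vectors $z_p\in\mathbb R^{2J}$ with $|z_p|\le1$ satisfy
$$\sum_{p\le T}z_p^\top\Big(I+\sum_{p'<p}z_{p'}z_{p'}^\top\Big)^{-1}z_p\le4J\log(1+T).$$
It follows that $\sum_{\text{fresh }t}\psi(x_t)^\top\Sigma_{t-1}\psi(x_t)\le\lambda^3/s^2$ for large $T$. With (11), all but $3\lambda^9n$ fresh rounds therefore satisfy
$$t\ge n/2,\qquad \omega_{t-1}(x_t)\le s/\lambda,\qquad \psi(x_t)^\top\Sigma_{t-1}\psi(x_t)\le\lambda^{-2}.$$

Consider such a round, in well $i$. Since $|\psi(x_t)-\psi_i|\le1/\lambda$ and $\Sigma_{t-1}\preceq I$, we have $\psi_i^\top\Sigma_{t-1}\psi_i\le4\lambda^{-2}$. Also $\sqrt{\beta_t}\,\tilde\sigma_{t-1}\le s\sqrt{\beta_t}+\eta^2J\Delta/2$. By (6), (7), (10) and the first claim,
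$$a_t(x_t)\le B+s\sqrt{\beta_t}+\eta\Delta\langle\hat\theta_{t-1},\psi_i\rangle+\eta^2J\Delta/2+O(\Delta).$$
Comparison with Lemma 4 gives
$$\langle\hat\theta_{t-1},\psi_i\rangle\ge\max_j\langle\hat\theta_{t-1},\psi_j\rangle-\eta J/2-O(\log\lambda).$$
Overwhelmingly, for all $i$ and $t$, the error $\langle\theta-\hat\theta_{t-1},\psi_i\rangle$ is at most $\lambda$ posterior standard deviations in absolute value. Here that is at most $2$. Taking $C_0$ large proves (4). ∎

## Proof for Lemma 6

**Lacunary sums.** Write $\operatorname{avg}$ for the average over the $L$ wells. The classical Riesz product argument gives, for all $z\in\mathbb R^{2J}$,
$$\operatorname{avg}e^{\langle z,\psi_i\rangle}\le e^{|z|^2/2},\qquad \max_i\langle z,\psi_i\rangle\ge\|z\|_1/3.\tag{12}$$
To verify this, write $\langle z,\psi(y)\rangle=\sum_jb_jc_j(y)$, with $b_j\ge0$ and $c_j(y)=\cos(2\pi3^jy-\phi_j)$. A sum $\sum_je_j3^j$ with integers $|e_j|\le2$, not all zero, is nonzero and smaller than $L$ in absolute value. So a monomial in the $c_j$ has average zero if all its exponents are at most two and one of them equals one. Also $\operatorname{avg}c_j^2=1/2$.

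The first inequality now follows from $e^{b_jc_j}\le\cosh b_j+c_j\sinh b_j$. For the second, the nonnegative weight $\prod_j(1+c_j)$ has average one and gives each $c_j$ weighted mean $1/2$. The maximum is thus at least $\frac12\sum_jb_j\ge\|z\|_1/3$.

By Lemma 5, all but $3\lambda^9$ opened wells contain a round satisfying (4). Let $t_0\le T$ be the last time with $\operatorname{tr}(I-\Sigma_{t_0})\le J/4$. We count the wells with such a round on each side of $t_0$.

**Rounds with $t-1\le t_0$.** Put $A=I-\Sigma_{t_0}$. Since $|\psi_i|^2=J$ and $\Sigma_t$ decreases, these wells have $\psi_i^\top A\psi_i\ge J-1$. Integrating (12) over $z\sim\mathcal N(0,A/2)$ gives
$$\operatorname{avg}e^{\psi_i^\top A\psi_i/4}\le\det(I-A/2)^{-1/2}\le e^{\operatorname{tr}A/2}\le e^{J/8}.$$
By Markov's inequality, there are at most $2Le^{-J/8}$ such wells.

**Rounds with $t-1>t_0$.** The variable $Y=(2J\sqrt{2/\pi}-\|\theta\|_1)_+$ has mean at most $\sqrt{2J}$. By Doob's inequality, whp $\mathbb E[Y\mid\mathcal G_t]\le J/100$ for all $t$. For $t>t_0$,
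$$\sum_j\sqrt{(\Sigma_t)_{jj}}\le\tfrac12(2J+\operatorname{tr}\Sigma_t)\le15J/8.$$
Consequently,
$$2J\sqrt{2/\pi}-J/100\le\mathbb E[\|\theta\|_1\mid\mathcal G_t]\le\|\hat\theta_t\|_1+\tfrac{15}8J\sqrt{2/\pi},$$
so $\|\hat\theta_t\|_1\ge0.08J$. By (4) and (12), these wells have $\langle\theta,\psi_i\rangle\ge J/50$. Since $|\theta|^2\le3J$ whp, the Chernoff bound from (12) allows at most $Le^{-J/15000}$ such wells.

The total $3\lambda^9+2Le^{-J/8}+Le^{-J/15000}$ is at most $N$ for large $T$. ∎

## Proof for Proposition 1

Each well has a net of mesh $1/(M\lambda^2)$ on the torus with $O(\lambda^{2D}e^{\Lambda^2/2})$ points. For $j\le N$, let $t_j$ be the round in which the $j$th well is opened, if there is one. Then $t_j-1$ is a stopping time for $(\mathcal G_t)$, and the well is known at that time.

Given $\mathcal G_{t_j-1}$, each value of $h$ is Gaussian with variance at most $s^2$. On the event that its conditional mean is at most $2\Delta$ throughout the well, the conditional probability that $h$ exceeds
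$$2\Delta+s\sqrt{\Lambda^2+2\log(N\lambda^{2D+1})}$$
somewhere on the net is $O(1/(N\lambda))$. Sum over $j$ and use Lemmas 5 and 6 and the Lipschitz bound (5). Since $|\xi|\le\eta\Delta|\theta|\sqrt J\le2\eta J\Delta$ whp, every point of every opened well whp satisfies
$$f\le B+s\Lambda+\Delta\big(\log N+2\eta J+O(\log\lambda)\big).$$

The union of all cores contains a $\lambda^3/M$-separated set with $\Omega(Le^{\Lambda^2/2}\lambda^{-3D-4})$ points. By (8), (9) and $\log L=o(\Lambda)$, whp
$$f(x^*)\ge B+s\Lambda+\Delta\big(\log L-2\eta J-O(\log\lambda)\big).$$
The difference is at least $\Delta(J/20000-4\eta J-O(\log\lambda))\ge\Delta$ for large $C_0$.

By Lemma 4, the first $n$ queries in each well are fresh. So at most $n(L+1)=o(T)$ queries lie outside the opened wells. Every other query has regret at least $\Delta$. ∎

## Proof for Theorem 1

**Part (a).** Let $\|f\|_{(r)}$ be the largest sup norm of a derivative of order $1,\dots,r$, and put
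$$\Gamma=1+\|f\|_{(r)}+\sup_t\mathbb E[\|f\|_{(r)}\mid\mathcal F_t].$$
Doob's inequality gives $\mathbb P[\Gamma>z]=O(1/z)$ uniformly over the kernels. The mean $\mu_t$ is $O(\Gamma)$-Lipschitz. The difference $|\sigma_t(x)-\sigma_t(x')|$ is at most the prior standard deviation of $f(x)-f(x')$. Hence $a_t$ is $O(\Gamma\sqrt{\log t})$-Lipschitz.

Also $f(x_t)\ge\mu_{t-1}(x_t)-2\sqrt{\log t}\,\sigma_{t-1}(x_t)$, except with probability $t^{-2}$. By $\rho$-density, for all large $t$,
$$f(x^*)-f(x_t)\le f(x^*)-\max_{\mathcal X}a_t+\mathcal O^*\big(\sigma_{t-1}(x_t)+\Gamma t^{-\rho}\big).\tag{13}$$

Consider a block $m<t\le2m$ with $m=2^j$, and put $q=r^D$. Partition $\mathcal X$ into at most $m^c/j^{q+3}$ equal cubes of side $\tau=\mathcal O^*(m^{-c/D})$. Let $\Pi$ denote interpolation on a regular tensor grid of $q$ nodes in each cube, with degree $r-1$ in each variable. Then $\|f-\Pi f\|_\infty=O(\tau^r\|f\|_{(r)})$.

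In each cube, apply Lemma 3 to a basis for the span of the nodal values, with $z$ the smallest $\beta_t$ in the block. Except with probability $O(j^{-2})$, for all $x$ and all $t$ in the block,
$$\Pi f(x)\le\Pi\mu_{t-1}(x)+\sqrt{\beta_t\operatorname{Var}(\Pi f(x)\mid\mathcal F_{t-1})}.$$
The remainder $f-\Pi f$ and its posterior mean are $O(\Gamma\tau^r)$, and its posterior standard deviation is $O(\tau^r)$. Thus $f\le a_t+\mathcal O^*(\Gamma t^{-rc/D})$ on all of $\mathcal X$.

With probability at least $1-\delta$, the variable $\Gamma$ is bounded and these estimates hold after a time $t_1$, both uniformly over the kernels. Earlier rounds cost $O(\Gamma t_1)$. Sum (13) and use $\sum_{t\le T}\sigma_{t-1}(x_t)=O(\sqrt{T\gamma_T})$.

**Part (b).** If $\nu=rc/D<\rho$, use regime A and condition on the candidate sets. Whp they make the policy admissible. Lemma 2 gives the kernel properties, since a sub-Gaussian norm of at most one gives $(a,b)=(2,1)$. Proposition 1 gives the regret.

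Otherwise $\nu=\rho$, and the candidate sets are those of MS-UCB. Take
$$f(x)=D^{-1/2}\sum_{i=1}^D\big(\zeta_i\cos(x_i/\lambda)+\zeta_i'\sin(x_i/\lambda)\big)$$
with independent standard Gaussian coefficients. Its kernel has rank $2D$ and satisfies Assumption 1 with $(a,b)=(2,1)$ for large $T$. Whp each $\partial_if$ has constant sign and absolute value at least $\lambda^{-2}$ on $\mathcal X$, so $x^*$ is a vertex. The probability that $Z_T$ comes within $T^{-\rho}/\lambda$ of a vertex of $[-1,1]^{D-d}$ is $O(\lambda^{-(D-d)})$. Hence whp every candidate has regret at least $T^{-\rho}/\lambda^3$. ∎

## Proof for Theorem 2

**Quadratic growth.** We use the generic growth argument from convex analysis (see Drusvyatskiy and Lewis 2011). Assume that $k$ is not constant, since otherwise the regret is zero. Write $k(x,x')=k_0(x-x')$, where $k_0$ is $C^2$ by Assumption 1. Let $H=\{v:k_0(v)=k_0(0)\}$ be its closed group of periods, and put $d_H(x,x')=\operatorname{dist}(x-x',H)$. The path $f$ extends to a $C^1$, $H$-periodic function, so it is Lipschitz for $d_H$ on $\mathcal X$.

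By the spectral representation, the null space of $\nabla^2k_0(0)$ lies in $H$. Taylor's theorem near $H$ and compactness elsewhere therefore give
$$\mathbb E(f(x)-f(x'))^2\ge c_1d_H(x,x')^2\quad\text{on }\mathcal X,\qquad c_1>0.$$
Expand $f=\sum_i\zeta_i\phi_i$ in an orthonormal basis of the RKHS on $\mathbb R^D$. The $\phi_i$ are $C^1$ and $H$-periodic. The sum $\sum_i|\nabla\phi_i|^2$ is constant, so it converges uniformly on compact sets by Dini's theorem. Hence, for some finite $p$, the map $\phi=(\phi_1,\dots,\phi_p)$ satisfies $|\phi(x)-\phi(x')|^2\ge\frac12c_1d_H(x,x')^2$ on $\mathcal X$.

Fix the other coefficients. Then $\max f$ is a convex Lipschitz function of $(\zeta_1,\dots,\zeta_p)$, with subgradient $\phi(x^*)$. By Alexandrov's theorem it is twice differentiable almost everywhere. So almost surely there is a finite $C'>0$ with
$$f(x)+\langle z,\phi(x)\rangle\le f(x^*)+\langle z,\phi(x^*)\rangle+C'|z|^2\quad\text{for all }x\in\mathcal X,\ z\in\mathbb R^p.$$
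Taking $z=(\phi(x)-\phi(x^*))/(2C')$ yields, for a random $c_2>0$,
$$f(x^*)-f(x)\ge c_2\,d_H(x,x^*)^2.\tag{14}$$

**Part (a).** Scarlett (2018) and Iwazaki (2025) use quadratic growth to localise the queries. We use it to shrink the set on which the confidence bound must hold.

Let $m=2^j$. Let $\hat x_j$ be the query in $(m/2,m]$ with the smallest $\sigma_{t-1}(x_t)$, a value that is $O(\sqrt{\gamma_m/m})$. For each radius $R=2^{1-i}$, $0\le i\le j$, cover the $d_H$-ball of radius $R$ around $\hat x_j$ in $\mathcal X$ by at most $m^c/j^5$ of its points. A volume bound allows mesh $R\cdot\mathcal O^*(m^{-c/D})$. The union $W_j$ of these nets is $\mathcal F_m$-measurable.

Apply Lemma 3 given $\mathcal F_m$, with $q=1$, to each point of $W_j$. The total failure probability is $O(j^{-5/2})$. So almost surely, for large $j$, we have $\max_{\mathcal X}a_t\ge\max_{W_j}f$ throughout $(m,2m]$.

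Put $e_j=f(x^*)-\max_{W_j}f$. By (13), the regret of $\hat x_j$ is at most $e_{j-1}+b_j$, where $b_j=\mathcal O^*(\sqrt{\gamma_m/m}+m^{-\rho})$. Use (14) and the smallest of the balls that contains $x^*$. This gives
$$e_j\le\mathcal O^*(m^{-c/D})\Big(\sqrt{e_{j-1}+b_j}+\frac1m\Big)\le\frac{e_{j-1}}4+\mathcal O^*\big(\sqrt{\gamma_m/m}+m^{-\nu'}\big).$$
Iterating gives $2^je_j=\mathcal O^*(\sqrt{m\gamma_m}+m^{1-\nu'})$. Summing (13) over the blocks proves (a).

**Stability of the lower bound.** Put $\|f\|_*=(\mathbb E\sup_{\mathcal X}|f|^2)^{1/2}$. Fix $T$ and a regime B prior $f$ for which Proposition 1 fails with probability at most $\delta$. We claim that there is $\varepsilon>0$ with the following property. If $f'$ is a centred continuous Gaussian field with $\|f-f'\|_*\le\varepsilon$, then rule (2), run on $f'$ with the kernel of $f'$, has $R_T\ge T\Delta/4$ except with probability $2\delta$. This holds for all schedules and candidate sets meeting conditions 1 and 2 of Definition 2.

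Indeed, the two kernels differ uniformly by $O(\varepsilon)$. Since $K+\sigma^2I\succeq\sigma^2I$, the posterior formulas are uniformly continuous in the kernel over histories of length at most $T$ with observations bounded by $T$. For small $\varepsilon$, the two acquisition functions differ by at most $\Delta/2$ on those histories. The policy for $f'$ is therefore admissible for $f$.

Its runs on $f$ and $f'$ can be coupled to agree except with probability $T\varepsilon/\sigma$, by the total variation bound for shifted Gaussians. When they agree, their regrets differ by at most $2T\sup|f-f'|$. Markov's inequality proves the claim.

**Part (b).** Start from $G_0=0$. Given $G_{j-1}$, let $F_j$ be the rescaled field of regime B at a horizon $T_j$. By Lemma 2 and Proposition 1, we can choose $T_j$ so large that:

1. Proposition 1 fails with probability at most $2^{-j}$ for $G_{j-1}+F_j$.
2. $T_1^{c/D}\ge4$, and $T_j^{c/D}\ge2T_{j-1}^{c/D}$ for $j\ge2$.
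3. Each $\sup|\partial_iF_j|$ has sub-Gaussian norm at most $2^{-j}$.
4. $\|F_j\|_*\le2^{-j}\varepsilon_i$ for every $i<j$.

Here $\varepsilon_i$ is the stability radius of stage $i$. Choose a finite Fourier truncation $F_j'$ with $\|F_j-F_j'\|_*\le\varepsilon_j/2$, and put $G_j=G_{j-1}+F_j'$. Truncation removes independent Gaussian terms. It preserves stationarity and increases neither the kernel nor the norms above. Since $1/\ell$ is an integer, $G_j$ has period one, and its variance is at most $1/2$ by condition 2. The induction can therefore continue.

The limit $f=\sum_jF_j'$ is stationary, has $C^1$ paths, and satisfies Assumption 1 with $(a,b)=(2,1)$. It lies within $\varepsilon_j$ of $G_{j-1}+F_j$ for every $j$. Condition on the candidate sets. If $\rho\ge1/2$, then almost surely conditions 1 and 2 of Definition 2 hold at all large $T_j$. Stability and the Borel–Cantelli lemma give the regret bound, because $\Delta\ge T_j^{-2c/D}/\log^{O(1)}T_j$ at stage $j$.

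Finally, we bound $\gamma_t$ by subadditivity. By (3), the scales with $T_j^{c/D}\ge t$ contribute $O(1)$ in total. There are $O(\log t)$ other scales. Each contributes $\log^{O(1)}t$ by Lemma 2, since $\log T_j=O(\log t)$ and $C_0$ is the same at every stage. Hence $\gamma_t=\mathcal O^*(1)$. ∎
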